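# Beyond Collision Rates: Entropy Structural Encoding Loses Θ(n log n) Bits of the Spectrum in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy Structural Encoding (EntSE) replaces the Laplacian spectrum of a node context by one number, its von Neumann entropy. Different spectra can have the same entropy, but such collisions have been studied mainly through small examples and rates on datasets. We ask how many spectra can share a single entropy value, and prove that on $n$ nodes the maximum is $n^{\Theta(n)}$. Thus the compression loses $\Theta(n\log n)$ bits in the worst case, out of the $\Theta(n^2)$ bits that a spectrum can carry. The upper bound holds for every graph and combines Baker's theorem with the enumeration of permutation groups. The lower bound survives message passing: we construct $n^{\Omega(n)}$ graphs with pairwise different spectra on which EntSE at every node and radius, its kernelized variant KerSE, and the associated Weisfeiler-Lehman test all agree.

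## 1 Introduction

Structural encodings give Message Passing Neural Networks (MPNNs) and Graph Transformers (GTs) information that the 1-dimensional Weisfeiler-Lehman (1-WL) test cannot see. Qian et al. [14] propose a very compact one. Their EntSE assigns to each node the von Neumann entropy of its $k$-hop context, and their KerSE compares two nodes through these entropies.

Both encodings rest on the premise that one scalar can stand in for a whole spectrum. In [14, Appendix J.7], this premise is tested by measuring how often two contexts have different eigenvalue distributions and equal entropy. The rates range from $2.36\times10^{-7}$ on ZINC to $8.46\times10^{-2}$ on COLLAB. However, a rate depends on the dataset. It does not say how much can be lost, or whether later layers can recover the loss.

We therefore study the **collision multiplicity**, i.e., the largest number of spectra compatible with one entropy value. Its logarithm is the number of bits that must be added to the entropy to identify the spectrum. Our contributions are the following.

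- **An Upper Bound for All Graphs:** Every entropy value is shared by at most $n^{O(n)}$ spectra of $n$-node graphs. No randomness or genericity is assumed.
- **A Matching Construction:** For all large $n$, some value is shared by at least $n^{n/4000}$ spectra of 1-hop contexts.
- **Consequences for Architectures:** The constructed graphs remain indistinguishable to MPNNs and GTs that receive EntSE and KerSE at all radii, even with $o(\log n)$ further bits per node.

## 2 Related Works

**Graphs with Equal Entropy.** Passerini and Severini [12] list the determination of families of graphs with equal entropy as an open problem. De Beaudrap et al. [7] call such graphs *coentropic* and report non-cospectral pairs on 8, 9 and 10 nodes. Dairyko et al. [4] find further examples on 8 nodes by computer. These are the closest earlier results, and we know of no published asymptotic bound on the collision multiplicity. For a different spectral scalar, the Laplacian energy, non-cospectral families of polynomial size with equal value are constructed in [9] and the work cited there.

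**Spectral Encodings.** Entropies of ego-networks were used as node features by Dasoulas et al. [5] before [14]. The limits of networks that receive eigenvalues and eigenvectors are studied in [17, 10]. Our question concerns the further loss caused by compressing the eigenvalues. Xiang [16] proves that almost all graphs are determined by their generalized spectrum, which we use only in Corollary 4.6.

**Sources of the Techniques.** Our count of permutation groups adapts Pyber's argument for minimally transitive groups, as presented by Xia and Zheng [15], and we claim no novelty for it. The closure used in Appendix A is Wielandt's 2-closure. The construction uses the spectral decomposition of 2-lifts [3]. It also uses the idea, familiar from factoring algorithms, that many numbers with small prime factors must satisfy multiplicative relations.

## 3 Preliminary Concepts

**Notations.** Graphs are simple and undirected, and $\log$ is the natural logarithm. We write $\mathrm{Spec}(G)$ for the multiset of eigenvalues of the Laplacian $L$ of $G$. On $n$ nodes, these are algebraic integers in $[0,n]$. The context $S_u^k$ is the subgraph induced by the nodes within shortest-path distance $k$ of $u$. A graph with a *dominating node*, one adjacent to all others, is the 1-hop context of that node.

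**Entropy Encodings.** If $G$ has an edge, its nonzero eigenvalues are $\lambda_i$, and $t=\mathrm{tr}(L)$, then
$$\mathcal H(G)=-\sum_i\frac{\lambda_i}{t}\log\frac{\lambda_i}{t}=\log t-\frac1t\sum_i\lambda_i\log\lambda_i. \tag{1}$$
At radius $k$, EntSE is $\mathcal H(S_u^k)$ and KerSE is $\frac12\exp(-|\mathcal H(S_u^k)-\mathcal H(S_v^k)|)$. All values are exact real numbers.

**The ConD-WL Test.** We give the test of [14] all radii at once by setting $\mathcal D_v=(\mathcal H(S_v^k))_{k\ge1}$. Starting from constant labels, and with an injective hash, it iterates
$$l^{j}(u)=\mathrm{Hash}\big(l^{j-1}(u),\{\!\{l^{j-1}(v):v\sim u\}\!\},\{\!\{\mathcal D_v:v\sim u\}\!\}\big).$$
Two graphs are equivalent if their label multisets agree in every round.

**Signed Lifts.** Suppose some nodes form pairs of *twins* $x^+,x^-$, and each unpaired node is adjacent to both twins of a pair or to neither. Let $M$ be a symmetric $\{0,\pm1\}$-matrix with zero diagonal, and suppose that $x^\epsilon\sim y^{\epsilon'}$ exactly when $\epsilon\epsilon'=M_{xy}$. Then $L$ preserves two complementary subspaces.

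- On vectors that are equal on twins, its action depends on $M$ only through the values $|M_{xy}|$.
- On vectors that are opposite on twins and zero elsewhere, it acts as $\mathrm{diag}(\deg x^+)-M$.

**Classical Tools.** We use the following published results.

- **(T1)** If the logarithms of some positive algebraic numbers are linearly independent over $\mathbb Q$, they are linearly independent over $\overline{\mathbb Q}$ (Baker [2, Theorem 2.1]).
- **(T2)** Every finite group is generated by a solvable subgroup and one further element [1]. The group $\mathrm{Sym}(N)$ has at most $2^{17N}$ conjugacy classes of maximal solvable subgroups [13], and each such subgroup has order at most $24^{(N-1)/3}$ [8].
- **(T3)** A nonprincipal character modulo a prime $e$ has sum of absolute value at most $\sqrt e\log e$ over any interval (Pólya–Vinogradov [6]).
- **(T4)** Hadamard matrices exist in every order $2^j$, and in order $p+1$ for every prime $p\equiv3\pmod4$ [11].

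## 4 Information Loss via Galois Symmetry and Signed Lifts

We first state the main result, then present its two halves, and finally turn to neural architectures.

### 4.1 Problem Formulation: Collision Multiplicity

**Definition 4.1 (Collision Multiplicity).** Let
$$C(n)=\max_{h\in\mathbb R}\ \#\{\mathrm{Spec}(G): G\text{ has }n\text{ nodes and }\mathcal H(G)=h\}.$$
Let $C_{\rm WL}(n)$ be the largest number of spectra among connected $n$-node graphs in one ConD-WL equivalence class.

As a small example, the spectra $(0,3,3,3,3,6,8,8)$ and $(0,2,2,4,6,6,6,8)$ from [7] both have $t=34$ and $\sum\lambda_i\log\lambda_i=54\log2+18\log3$. Hence $C(8)\ge2$. **How large can a collision class become, and does message passing break it up?**

**Theorem 4.2.** *There is an absolute constant $K$ such that, for all large $n$,*
$$n^{n/4000}\le C_{\rm WL}(n)\le C(n)\le n^{Kn}.$$

The middle inequality holds because $S_v^n=G$ for connected $G$, so the first round of labels contains $\mathcal H(G)$. The outer inequalities are Theorems 4.3 and 4.4.

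### 4.2 Upper Bound: Galois Symmetry

**Theorem 4.3.** *For every real $h$, the $n$-node graphs of entropy $h$ have at most $n^{O(n)}$ distinct spectra. The implied constant is absolute.*

The proof is in Appendix A. Baker's theorem turns one equality of entropies into an identity for every Galois symmetry of the two spectra. These identities are linear in a permutation matrix, so they extend to every permutation that preserves the Galois orbits on pairs of eigenvalues. Positivity of relative entropy then shows that the pair orbits and the integer parts of the eigenvalues identify a spectrum within its collision class. This description takes $O(n\log n)$ bits.

### 4.3 Lower Bound: Signed Lifts with Quadratic Eigenvalues

**Theorem 4.4.** *For all large $n$ there is a family $\mathcal F$ of at least $n^{n/4000}$ graphs on a common set of $n$ nodes, with a common dominating node and the same number of edges, such that:*

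1. *their Laplacian spectra are pairwise different;*
2. *for every node $v$ and every $k\ge1$, the value $\mathcal H(S_v^k)$ is the same throughout $\mathcal F$;*
3. *in every round of ConD-WL, each node has the same label throughout $\mathcal F$.*

The proof is in Appendix B. All graphs in $\mathcal F$ are signed lifts of one graph. Hadamard matrices let us choose the signs so as to prescribe $\Theta(n)$ pairs of quadratic factors of the characteristic polynomial, each from $n^{\Omega(1)}$ options. We use only factors whose constant terms have small prime divisors. The resulting $n^{\Omega(n)}$ spectra then produce only $2^{o(n)}$ entropy values.

**Remark:** There are at most $\binom{2n}{n}\le4^n$ integer spectra on $n$ nodes. Integer collisions, like the example above, therefore cannot reach the true order of magnitude.

### 4.4 Consequences for Graph Neural Architectures

Call a network *entropy-based* if it starts from constant features, ends with a permutation-invariant readout, and updates each node $u$ from three inputs:

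- the state and EntSE values of $u$;
- the multiset of triples (state of $v$, EntSE values of $v$, KerSE values of $(u,v)$) over the neighbors $v$ of $u$;
- the same multiset over all nodes $v$.

This covers ConD-MPNN, KerA-MPNN and the GT integration in [14, Eqs. (10), (13)–(15)].

**Corollary 4.5.** *Every entropy-based network is constant on $\mathcal F$. If a further isomorphism-equivariant encoding of $b$ bits per node is supplied, at least $2^{-bn}n^{n/4000}$ graphs of $\mathcal F$ remain indistinguishable.*

The members of $\mathcal F$ have equal traces, so the eigenvalue distribution of the dominating node's 1-hop context separates all of them. The failure is therefore caused by the compression. On the other hand, the loss is small relative to what the scalar retains.

**Corollary 4.6.** *(i) For every distribution on $n$-node graphs with at least one edge, the conditional Shannon entropy of $\mathrm{Spec}(G)$ given $\mathcal H(G)$ is $O(n\log n)$, and this order is attained. (ii) EntSE takes at least $2^{n^2/16-O(n\log n)}$ values on 1-hop contexts with $n$ nodes.*

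Both corollaries are proved in Appendix C.

## 5 Conclusion

Compressing the spectrum of an $n$-node context to its exact von Neumann entropy loses $\Theta(n\log n)$ bits in the worst case. This is a vanishing fraction of the quadratic number of bits available, so the premise of EntSE has a guarantee that holds for all graphs. The loss that remains is not repaired by depth, larger radii, global attention or kernelization.

## References

[1] M. Aschbacher and R. Guralnick. Solvable generation of groups and Sylow subgroups of the lower central series. *J. Algebra*, 77, 1982.

[2] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[3] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

[4] M. Dairyko, L. Hogben, J. C.-H. Lin, J. Lockhart, D. Roberson, S. Severini, and M. Young. Note on von Neumann and Rényi entropies of a graph. arXiv:1609.00420, 2016.

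[5] G. Dasoulas et al. Ego-based entropy measures for structural representations on graphs. arXiv:2102.08735, 2021.

[6] H. Davenport. *Multiplicative Number Theory*. Springer, 3rd edition, 2000.

[7] N. de Beaudrap, V. Giovannetti, S. Severini, and R. Wilson. Interpreting the von Neumann entropy of graph Laplacians, and coentropic graphs. arXiv:1304.7946, 2013.

[8] J. D. Dixon. The Fitting subgroup of a linear solvable group. *J. Austral. Math. Soc.*, 7, 1967.

[9] E. Fritscher, C. Hoppen, and V. Trevisan. Unicyclic graphs with equal Laplacian energy. arXiv:1304.1221, 2013.

[10] S. Hordan, N. Dym, and T. Seppelt. Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

[11] R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.*, 12, 1933.

[12] F. Passerini and S. Severini. The von Neumann entropy of networks. arXiv:0812.2597, 2008.

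[13] L. Pyber. Enumerating finite groups of given order. *Ann. of Math.*, 137, 1993.

[14] F. Qian, L. Bai, L. Cui, M. Li, H. Du, B. Jiang, L. Xu, and E. R. Hancock. Beyond coordinates: Encoding graph structure via contextual distribution and relational similarity. In *Proceedings of NeurIPS*, 2026.

[15] B. Xia and S. Zheng. Asymptotic enumeration of minimally transitive permutation groups. arXiv:2608.25792, 2026.

[16] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

[17] B. Zhang, L. Zhao, and H. Maron. On the expressive power of spectral invariant graph neural networks. arXiv:2406.04336, 2024.

## A Proof of Theorem 4.3

*Proof.* Fix one $n$-node graph of entropy $h$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Let $\mu_1\ge\dots\ge\mu_s$ be the nonzero eigenvalues of any $n$-node graph of entropy $h$. Let $p$ and $q$ be the probability vectors obtained by dividing $\lambda$ and $\mu$ by their sums, which are integers.

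Put $X=[r]\sqcup[s]$ and $\mathrm{Gal}=\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$. Say that $\sigma\in\mathrm{Gal}$ *induces* $(\alpha,\beta)\in\mathrm{Sym}(r)\times\mathrm{Sym}(s)$ if
$$\sigma(\lambda_i)=\lambda_{\alpha(i)}\quad\text{and}\quad\sigma(\mu_j)=\mu_{\beta(j)}\qquad\text{for all }i,j.$$
Every $\sigma$ induces at least one pair, because both characteristic polynomials have integer coefficients. The induced pairs form a group $\Gamma_\mu$ acting on $X$.

Let $\Pi_\mu$ be the partition of $X\times X$ into $\Gamma_\mu$-orbits. Let $\overline\Gamma_\mu\supseteq\Gamma_\mu$ be the group of all pairs $(\alpha,\beta)$ that map each class of $\Pi_\mu$ to itself. Define
$$\mathrm{code}(\mu)=\big(s,\ \lfloor\mu_1\rfloor,\dots,\lfloor\mu_s\rfloor,\ \Pi_\mu\big).$$
Steps (i)–(iii) show that the code determines $\mu$. Step (iv) counts the codes.

**(i) Conjugating the entropy identity.** Set
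$$F(\alpha,\beta)=\sum_i p_{\alpha(i)}\log p_i-\sum_j q_{\beta(j)}\log q_j .$$
Equality of entropies says that $F(\mathrm{id},\mathrm{id})=0$. Choose from the numbers $\log p_i,\log q_j$ a basis $(w_k)$ of their $\mathbb Q$-span. Write $\log p_i=\sum_k a_{ik}w_k$ and $\log q_j=\sum_k b_{jk}w_k$ with rational coefficients. By (T1),
$$\sum_i a_{ik}p_i=\sum_j b_{jk}q_j\qquad\text{for every }k.$$
Apply $\sigma\in\mathrm{Gal}$ to this equation, multiply by $w_k$, and sum over $k$. This shows that $F$ vanishes on $\Gamma_\mu$.

**(ii) Passing to the closure.** The complex span of the permutation matrices of $\Gamma_\mu$ is a unital $*$-algebra, so it equals its double commutant. Its commutant is spanned by the indicator matrices of the classes of $\Pi_\mu$. The permutation matrix of any element of $\overline\Gamma_\mu$ commutes with these, and hence lies in the span. Since $F$ is a linear function of the permutation matrix, $F$ vanishes on $\overline\Gamma_\mu$.

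In particular, if $(\mathrm{id},\tau)\in\overline\Gamma_\mu$, then
$$0=F(\mathrm{id},\tau)-F(\mathrm{id},\mathrm{id})=\sum_j q_{\tau(j)}\log\frac{q_{\tau(j)}}{q_j}.$$
The right side is a relative entropy, which vanishes only for equal distributions. Therefore
$$(\mathrm{id},\tau)\in\overline\Gamma_\mu\quad\Longrightarrow\quad\mu_{\tau(j)}=\mu_j\ \text{ for all }j. \tag{2}$$

**(iii) The code is injective.** Suppose that $\mathrm{code}(\mu)=\mathrm{code}(\mu')$, so that $\overline\Gamma_\mu=\overline\Gamma_{\mu'}$. Take any $\sigma\in\mathrm{Gal}$. It induces some $(\alpha,\beta)\in\Gamma_\mu$ and some $(\alpha,\beta')\in\Gamma_{\mu'}$, where we may use the same $\alpha$. Thus $(\mathrm{id},\tau)\in\overline\Gamma_\mu$ for $\tau=\beta^{-1}\beta'$. By (2),
$$\sigma(\mu_j)=\sigma(\mu_{\tau(j)})=\mu_{\beta\tau(j)}=\mu_{\beta'(j)}.$$
Since the integer parts agree,
$$|\sigma(\mu_j-\mu'_j)|=|\mu_{\beta'(j)}-\mu'_{\beta'(j)}|<1 .$$
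So every conjugate of the algebraic integer $\mu_j-\mu'_j$ has absolute value below 1. Its norm is then an integer of absolute value below 1, which forces $\mu_j=\mu'_j$.

**(iv) Counting the codes.** There are at most $n(n+1)^n$ choices for $s$ and the integer parts. It remains to show that the subgroups of $\mathrm{Sym}(N)$, where $N=|X|\le2n$, give only $N^{O(N)}$ orbit partitions of $X\times X$.

We first claim that every $\Sigma\le\mathrm{Sym}(N)$ has a subgroup with $O(\log N)$ generators and the same orbits on $X\times X$. Suppose that $\Sigma_0\le\Sigma$ has $x>0$ more orbits than $\Sigma$. Call a $\Sigma_0$-orbit *small* if it fills at most half of its $\Sigma$-orbit. A $\Sigma$-orbit that splits into $j$ parts has at least $j-1$ small ones, so there are at least $x$ small orbits.

A uniformly random $\gamma\in\Sigma$ moves a given point of a small orbit out of that orbit with probability at least $1/2$. Hence some $\gamma$ fails to preserve at least $x/2$ small orbits. When $\gamma$ is adjoined to $\Sigma_0$, each of these merges with another orbit, so the excess falls to at most $3x/4$. Starting from the trivial subgroup, where $x<N^2$, proves the claim.

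Now let $\Gamma\le\mathrm{Sym}(N)$. By (T2), $\Gamma=\langle\Sigma,g\rangle$ with $\Sigma$ solvable. Replacing $\Sigma$ by the subgroup from the claim does not change the orbits of $\langle\Sigma,g\rangle$ on $X\times X$. The partition is therefore determined by $g$, a maximal solvable subgroup containing $\Sigma$, and $O(\log N)$ elements of that subgroup. By (T2), the number of possibilities is at most
$$N!\cdot 2^{17N}N!\cdot\big(24^{N/3}\big)^{O(\log N)}=N^{O(N)}.\qquad\square$$

## B Proof of Theorem 4.4

Let $n$ be large, and let $R$ be the power of two with $R^{44}\le n<(2R)^{44}$. Put $m=\lfloor n/(40R^2)\rfloor=O(R^{42})$. Throughout this appendix,

- $d$ ranges over the integers in $(R^{33}/2,\,33R^{33}]$;
- $e$ ranges over the primes in $(R^{12},\,2R^{12}]$;
- $\ell$ and $\ell'$ range over the numbers $p+1\in(R,2R]$ with $p\equiv3\pmod4$ prime.

By the prime number theorem in arithmetic progressions [6], there are $R^{12-o(1)}$ values of $e$ and $R^{1-o(1)}$ values of $\ell$. Define
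$$f_{d,e,\ell}(x)=(x-d)(x-e)-4R\ell .$$
This polynomial is negative at $d$ and $e$, and positive at $d+1$ and $e-1$. Its roots therefore satisfy
$$d<\theta<d+1,\qquad e-1<\theta'<e. \tag{3}$$
In particular, $f_{d,e,\ell}$ is irreducible over $\mathbb Q$, and it determines $(d,e,\ell)$.

Call $(d,e,\ell)$ *admissible* if the constant term $de-4R\ell$ is a product of five integers from $\mathcal A=(R^9,2R^9]$.

**Lemma B.1 (Many Options).** *There are an integer $J\in(2R,4R]$ and $mR^2$ distinct pairs $(d,e)$, called slots, with the following properties. The slots form $m$ batches of size $R^2$, and $e$ is constant on each batch. Each slot has at least $\sqrt R$ options, where an option is a pair $\ell<\ell'$ with $\ell+\ell'=J$ such that $(d,e,\ell)$ and $(d,e,\ell')$ are both admissible.*

*Proof.* Fix $e$ and $\ell$. The residue $-4R\ell$ and all integers in $\mathcal A$ are nonzero modulo $e$. By orthogonality of characters and (T3), the number of integer tuples in $\mathcal A^5$ with $a_1\cdots a_5\equiv-4R\ell\pmod e$ is
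$$\frac1{e-1}\sum_{\chi\bmod e}\overline\chi(-4R\ell)\Big(\sum_{a\in\mathcal A}\chi(a)\Big)^5\ \ge\ \frac{R^{45}}{e-1}-(\sqrt e\log e)^5\ \ge\ \frac{R^{33}}3 .$$
Each such tuple gives an integer $d=(a_1\cdots a_5+4R\ell)/e$ in the allowed range. By the divisor bound, each $d$ comes from $R^{o(1)}$ tuples. Summing over $e$ and $\ell$, we obtain at least $R^{46-o(1)}$ admissible triples.

There are $O(R^{45})$ pairs $(d,e)$. By Cauchy–Schwarz, at least $R^{47-o(1)}$ quadruples $(d,e,\ell,\ell')$ have both triples admissible. Only $O(R^{46})$ of these have $\ell=\ell'$, and $\ell+\ell'$ takes at most $2R$ values. Hence for some $J$, at least $R^{46-o(1)}$ of them have $\ell<\ell'$ and $\ell+\ell'=J$.

Pairs $(d,e)$ with fewer than $\sqrt R$ options account for $O(R^{45.5})$ of these quadruples, and no pair has more than $R$ options. So at least $R^{45-o(1)}$ pairs have at least $\sqrt R$ options. Divide them into batches of size $R^2$ with constant $e$, discarding fewer than $R^2$ pairs for each $e$. This leaves at least $R^{43-o(1)}\ge m$ batches, and we keep $m$ of them. $\square$

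Put $s=2RJ$, so that $4R^2<s\le8R^2$.

**Lemma B.2 (Prescribed Gram Matrices).** *For any options $(\ell_i,\ell'_i)$, $1\le i\le R^2$, there is a matrix $B\in\{\pm1\}^{2R^2\times s}$ such that $BB^\top$ is block diagonal with $2\times2$ blocks, and block $i$ has eigenvalues $4R\ell_i$ and $4R\ell'_i$.*

*Proof.* At most $R$ different options occur. We can therefore split the indices into at most $2R$ groups, each with at most $R$ members and a common option. Give each group its own row $w$ of a Hadamard matrix of order $2R$.

For a group with option $(\ell,\ell')$, let $u_j$ and $v_j$ be the $j$-th rows of Hadamard matrices of orders $\ell$ and $\ell'$. These exist for $j\le R$ by (T4). Give the $j$-th member of the group the two rows
$$w\otimes(u_j,\ v_j),\qquad w\otimes(u_j,\ -v_j).$$
Rows belonging to different indices are orthogonal. The two rows of one index have Gram matrix
$$2R\begin{pmatrix}\ell+\ell'&\ell-\ell'\\ \ell-\ell'&\ell+\ell'\end{pmatrix},$$
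whose eigenvalues are $4R\ell$ and $4R\ell'$. $\square$

*Proof of Theorem 4.4.* A *selection* $\omega$ picks one option for each slot. Since $R>n^{1/44}/2$, the number of selections is at least
$$R^{mR^2/2}\ge n^{(1-o(1))n/3520}. \tag{4}$$

**(i) Constructing the graphs.** Given $\omega$, take a matrix $B$ from Lemma B.2 for each batch. Each slot owns two rows of its batch's matrix. The graph $G_\omega$ has twins $a^\pm$ for every row index $a$ of every batch, and twins $c^\pm$ for every column index $c$ of every batch. These make at most $20R^2m\le n/2$ nodes.

Add a node $z$, two ordered sets $U$ and $W$ of $33R^{33}=o(n)$ nodes each, and enough further nodes to reach $n$. The edges are the following.

- Within a batch, $a^\epsilon\sim c^{\epsilon'}$ exactly when $\epsilon\epsilon'=B_{ac}$.
- If row $a$ belongs to slot $(d,e)$, both $a^\pm$ are joined to the first $d-s-1$ nodes of $U$.
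- If column $c$ belongs to a batch with value $e$, both $c^\pm$ are joined to the first $e-2R^2-1$ nodes of $W$.
- The node $z$ is joined to all other nodes.

A row node has exactly one neighbor in each column pair of its batch, so its degree is $d$. Similarly, a column node has degree $e$. No degree depends on $\omega$, so neither does $t=\mathrm{tr}(L)$. The graph $G_\omega-z$ is bipartite, with the row nodes and $W$ on one side and the column nodes and $U$ on the other.

**(ii) The spectra are different.** The graph $G_\omega$ is a signed lift in the sense of Section 3, and only the signs depend on $\omega$. So the action of $L$ on vectors equal on twins is independent of $\omega$. On the complementary subspace, $L$ is the direct sum over the batches of
$$\begin{pmatrix}\Lambda&-B\\-B^\top&eI_s\end{pmatrix},$$
where $\Lambda$ is diagonal and equals $d$ on the two rows of slot $(d,e)$. By the Schur complement formula and Lemma B.2, this block has characteristic polynomial
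$$(x-e)^{s-2R^2}\det\big((x-e)(xI-\Lambda)-BB^\top\big)=(x-e)^{s-2R^2}\prod f_{d,e,\ell}(x)f_{d,e,\ell'}(x).$$
The product runs over the slots of the batch, with their selected options. Therefore
$$\det(xI-L(G_\omega))=P(x)\prod_{(d,e,\ell)\in T_\omega}f_{d,e,\ell}(x), \tag{5}$$
where $P$ does not depend on $\omega$, and $T_\omega$ is the set of $2mR^2\le n$ selected admissible triples. By (3) and unique factorization, the spectrum determines $T_\omega$. The slots are distinct, so it also determines $\omega$.

**(iii) The entropies are few.** The roots of $f_{d,e,\ell}$ are $\theta,\theta'=(d+e\pm\sqrt\Delta)/2$, where $\Delta=(d-e)^2+16R\ell$. Thus
$$\theta\log\theta+\theta'\log\theta'=\frac{d+e}2\log(de-4R\ell)+\frac{\sqrt\Delta}2\log\frac\theta{\theta'} .$$
Define
$$Z=\prod_{(d,e,\ell)\in T_\omega}(de-4R\ell)^{d+e},$$
and let $Y_\Delta$ be the product of the larger roots $\theta$ over the triples in $T_\omega$ with discriminant $\Delta$. The corresponding product of the $\theta'$ is the conjugate of $Y_\Delta$ in $\mathbb Q(\sqrt\Delta)$. By (1) and (5), the numbers $Z$ and $(Y_\Delta)_\Delta$ determine $\mathcal H(G_\omega)$. We count their possible values.

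The positive integer $Z$ is at most $n^{4n^2}$, and by admissibility its prime factors are at most $2R^9$. Each exponent in its factorization is $n^{O(1)}$. Hence $Z$ takes $n^{O(R^9)}$ values.

Now fix $\Delta$. The number $Y_\Delta$ is an algebraic integer of the real quadratic field $\mathbb Q(\sqrt\Delta)$, and it lies in $[1,n^n]$. Its norm is a positive integer at most $n^{2n}$ with no prime factor above $2R^9$. The ideal $(Y_\Delta)$ is therefore supported on a fixed set of at most $4R^9$ prime ideals, with exponents at most $2n\log_2n$. This allows $n^{O(R^9)}$ ideals.

Two positive generators of one ideal differ by a power of the fundamental unit, which is at least $(1+\sqrt5)/2$. So each ideal has $O(n\log n)$ generators in $[1,n^n]$, and $Y_\Delta$ takes $n^{O(R^9)}$ values.

Finally, $\Delta$ is determined by $(d-e,\ell)$, so it takes $O(R^{34})$ values. Since $R^{43}\le n/R$, the number of values of $\mathcal H(G_\omega)$ is at most
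$$n^{O(R^{43})}=2^{o(n)} .$$
By (4), at least $n^{n/4000}$ selections give the same entropy. Let $\mathcal F$ consist of their graphs. Step (ii) gives property 1.

**(iv) All encodings agree.** If $v=z$ or $k\ge2$, then $S_v^k$ is the whole graph, whose entropy is constant on $\mathcal F$. If $v\ne z$, the neighbors of $v$ other than $z$ are pairwise non-adjacent, because $G_\omega-z$ is bipartite. So $S_v^1$ consists of $\deg(v)-1$ triangles sharing the edge $vz$, and it is determined up to isomorphism by $\deg(v)$. This proves property 2, and shows that twins have equal encodings.

For property 3, observe that once twins are identified, the multiset of neighbors of each node is independent of $\omega$ and is the same for two twins. Suppose that the labels in one round are constant on $\mathcal F$ and equal on twins. Then every input to the hash in the next round has these two properties, and so do the new labels. The initial labels are constant, so induction completes the proof. $\square$

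## C Proofs of Corollaries 4.5 and 4.6

*Proof of Corollary 4.5.* KerSE is a function of two EntSE values. It is therefore constant on $\mathcal F$, and unchanged when a node is replaced by its twin. The induction in step (iv) of Appendix B now applies to the states of an entropy-based network, including the multisets taken over all nodes.

Exchanging all twins is an automorphism of each $G_\omega$, so an additional equivariant encoding is equal on twins. There are at most $2^{bn}$ assignments of its values to the nodes. On a largest subfamily with a common assignment, the same induction applies. $\square$

*Proof of Corollary 4.6.* For (i), Theorem 4.3 bounds the support of each conditional distribution by $n^{O(n)}$. The uniform distribution on $\mathcal F$ attains the order $n\log n$.

For (ii), we use [16, Theorem 1.1]: a $1-o(1)$ fraction of the graphs on $[j]$ are determined up to isomorphism by the adjacency spectra of the graph and its complement. Hence there are at least $(1-o(1))2^{\binom j2}/j!$ such pairs of spectra.

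Let $A$ be an adjacency matrix of order $j$, and let $M=\mathbf 1\mathbf 1^\top-I-2A$ be its Seidel matrix. Put $\chi(x)=\det(xI-M)$ and $\psi(x)=\mathbf 1^\top\mathrm{adj}(xI-M)\mathbf 1$. Since
$$\det(xI-M-y\mathbf 1\mathbf 1^\top)=\chi(x)-y\psi(x),$$
the polynomials $\chi$ and $\psi$ determine both adjacency spectra. Adding an isolated node gives a Seidel matrix with characteristic polynomial $x\chi-\psi$. So two Seidel spectra, of orders $j$ and $j+1$, determine the pair. Consequently, for some $j'\in\{j,j+1\}$ there are at least $2^{j^2/4-O(j\log j)}$ Seidel spectra of order $j'$.

Take $j=\lfloor(n-1)/2\rfloor-1$. For each Seidel matrix $M$ of order $j'$, form its signed lift, pad it with isolated nodes to $n-1$ nodes, and add a dominating node. By Section 3, the Laplacian spectrum consists of a fixed multiset together with the eigenvalues of $j'I-M$. This gives $2^{n^2/16-O(n\log n)}$ spectra of 1-hop contexts, and Theorem 4.3 completes the proof. $\square$

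## D Limitation and Future Work

Theorem 4.2 fixes the order of $\log C(n)$ but not its leading constant. The construction needs very large $n$, so it does not explain the collision rates measured in [14]. It also does not apply to backbones as strong as 3-WL, which determine the Laplacian spectrum themselves.

The upper bound concerns exact entropies. By Corollary 4.6(ii), keeping all exact values apart requires $\Omega(n^2)$ bits, so fixed-precision arithmetic loses more. The upper bound also relies on the classification of finite simple groups through [1]. Applying the claim in step (iv) of Appendix A directly to $\Gamma_\mu$ avoids this and gives $C(n)\le2^{O(n\log^2n)}$.

We leave open the order of the collision multiplicity for trees and for contexts of bounded degree.
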